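# A Tight Time–Accuracy Trade-off for MDL Parent Set Search under CNF-SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how far the worst-case running time of the branch-and-bound algorithm in [Tian, 2000] can be improved. Given $N$ cases on $n$ variables and a fixed $0\le\rho<1$, stopping that algorithm at depth $\lfloor(1-\rho)\log N\rfloor$ yields a parent set whose minimum description length (MDL) score is at most $N^\rho$ times the minimum. Let $S$ be the number of states to that depth. We prove that no algorithm gives the same guarantee in time $S^\gamma(nN)^{O(1)}$ with $\gamma<1$, even for binary variables, assuming CNF-SETH. This hypothesis says that satisfiability of formulas with $v$ variables and clauses of unbounded width needs time about $2^v$. If it holds already for formulas with at most $2^{v^{1/5}}$ clauses, the trade-off extends to the score of a whole network with a given ordering: the best exponent $\theta$ in a running time $n^{\theta\log N}(nN)^{O(1)}$ is exactly $1-\rho$.

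## 1 Introduction

Score-based learning of a Bayesian network chooses for each variable a set of parents that balances fit to the data against the size of a probability table. When an ordering of the variables is given, these choices are independent, and the difficulty lies in the search for a single parent set.

For the MDL score, [Tian, 2000] arranged this search as a tree and showed that it never has to go below depth $D=\lfloor\log\frac{2N}{\log N}\rfloor$, where $N$ is the sample size. The running time is therefore at most a polynomial times the number of states to depth $D$. Tian also found that a greedy search reached the optimum in nearly all of his tests. This raises two questions. Is the number of states the true worst-case cost of the problem? And how much of that cost can a learner avoid by accepting a worse score?

One way to give up accuracy for time is to stop at a smaller depth. Depth $d=\lfloor(1-\rho)\log N\rfloor$ loses a factor of at most $N^\rho$ in the score. In this paper we show that, if satisfiability is hard, this method has the best possible exponent for every fixed $\rho\in[0,1)$.

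Under CNF-SETH, no algorithm that finds a parent set within a factor $N^\rho$ of the minimum runs in time polynomial in the input times a fixed power, less than one, of the number of states to depth $d$ (Theorem 2). This covers every pruning rule and tree order, as well as algorithms that search no tree. Under the same hypothesis for formulas with $v$ variables and at most $2^{v^{1/5}}$ clauses, the score of a whole network cannot be approximated within $N^\rho$ in time $n^{\gamma d}(nN)^{O(1)}$ with $\gamma<1$ (Theorem 3). Both theorems rest on a reduction to set cover that separates covers of size $k$ from covers of size $Ck$, for any constant $C$. It uses only $2^{\delta k}$ elements, for any $\delta>0$, and loses arbitrarily little in the exponent.

Section 2 defines the learning problems and the hypotheses. Section 3 discusses earlier results. Section 4 analyzes the search tree when it is cut at a given depth. Section 5 prepares two tools from coding theory, and Section 6 uses them to build the reduction. Section 7 derives the lower bounds. Section 8 closes with limitations and open questions.

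## 2 The Learning Problem

We are given $N\ge8$ complete cases over variables $X_1,\ldots,X_n$, where $X_i$ has $r_i\ge2$ states. Logarithms are to base 2. The score of a parent set $T$ for $X_i$ is

$$MDL(X_i|T)=H(X_i|T)+\frac{\log N}{2}(r_i-1)\prod_{X_l\in T}r_l, \tag{1}$$

$$H(X_i|T)=-\sum_{x,\tau}N_{x,\tau}\log\frac{N_{x,\tau}}{N_\tau}. \tag{2}$$

Here $N_\tau$ counts the cases with $T=\tau$, and $N_{x,\tau}$ counts those that also have $X_i=x$. The score of a network is the sum of the scores of its parent sets.

The *parent problem* asks for a set $T\subseteq\{X_1,\ldots,X_{n-1}\}$ that minimizes $MDL(X_n|T)$. The *network problem* asks for a network of minimum score, either among those consistent with a given ordering or among all directed acyclic graphs. An algorithm has *ratio* $N^\rho$ if the score of its answer is always at most $N^\rho$ times the minimum. Thus $\rho=0$ means exact learning.

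Our lower bounds come from satisfiability of formulas in conjunctive normal form (CNF) with $v$ variables and $m$ clauses. The *width* of a formula is the largest number of literals in a clause. Neither of the following hypotheses restricts the width.

**Hypothesis A** (CNF-SETH [Cygan et al., 2016]) *There is no $\gamma<1$ such that CNF satisfiability can be decided in time $O(2^{\gamma v})m^{O(1)}$.*

**Hypothesis B** *There is no $\gamma<1$ such that satisfiability of CNF formulas with $m\le2^{v^{1/5}}$ can be decided in time $O(2^{\gamma v})$.*

Hypothesis B implies Hypothesis A. It holds, for example, if formulas with polynomially many clauses admit no fixed saving in the exponent.

We avoid the usual fixed-width exponential time hypotheses, since algorithms refuting them were announced in 2026. [MIT Hardness Group, 2026] reports that Hypothesis A remains open, and that the new algorithms give time $2^{O(L/\sqrt{\log L})}$ on formulas of length $L$. This gives no saving on formulas with, say, $v^2$ clauses, and we know of no algorithm that contradicts Hypothesis B. Our theorems are stated as reductions, so they remain informative for whatever exponent satisfiability turns out to have.

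## 3 Previous Work

[Suzuki, 1996] introduced branch-and-bound for MDL parent sets, and [Tian, 2000] strengthened its bounds and analyzed its depth. Further pruning rules appear in [de Campos and Ji, 2011] and [de Campos et al., 2018]. The latter paper conjectures that additional bounds are unlikely to exist outside special cases. In all these works the worst-case depth is $(1-o(1))\log N$.

[Koivisto, 2006] reduced the search for a dominating set of logarithmic size to the parent problem. He showed that ratios below 2 are LOGSNP-hard and gave evidence against every constant ratio. These results concern polynomial time and do not determine the exponent. [Pătraşcu and Williams, 2010] obtained tight exponents for exact covering problems by splitting the variables of a formula into $k$ groups. The case $\rho=0$ is within reach of these two reductions together. The main difficulty is $\rho>0$.

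To see why, consider the natural encoding of a set system with universe $\Omega$ as data. A cover by $k$ sets gives a score of about $2^k$. If there is no cover by $Ck$ sets, every score is at least about $\min(2^{Ck},N/|\Omega|)$. For a tight bound at ratio $N^\rho$ we want $k\approx(1-\rho)\log N$. So we need $C$ to be at least about $1/(1-\rho)$, and $\log|\Omega|$ to be a small fraction of $k$. In addition, the number of ways to choose $k$ sets must stay close to $2^v$.

Known reductions produce the gap with much larger universes. [Karthik et al., 2019] and [Lin, 2019] obtain tight exponents for fixed $k$, with universes more than exponential in $k$. [Guruswami and Ren, 2026] and [Lin and Zheng, 2026] use one element for each hashed description of a family of sets that should be rejected. Lin and Zheng also use list-recoverable codes to limit the number of solutions that such a family can imitate. We use both ideas. However, a description of a whole family takes $\Omega(k)$ bits, which is too many here. Our elements describe only a small part of the family, and local decoding makes that part sufficient.

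## 4 The Search Space

A state of Tian's search tree is a candidate parent set, and its depth is its size. The number of states to depth $d$ is at most

$$S(n,d)=\sum_{i=0}^{d}\binom ni. \tag{3}$$

Fix $0\le\rho<1$. In the rest of the paper,

$$d=\lfloor(1-\rho)\log N\rfloor. \tag{4}$$

Suppose we run the algorithm without expanding states of depth $d$. It prunes a branch only when no state in it can beat the best score found so far. Its answer is therefore at least as good as every set of at most $d$ parents.

If the answer for $X_i$ is not optimal, the optimal set has at least $d+1$ members, so its score is at least $\frac{\log N}{2}(r_i-1)N^{1-\rho}$. Since $\log r_i\le r_i-1$, the empty set has score at most $(r_i-1)(N+\frac{\log N}{2})$. The ratio is at most $N^\rho(\frac2{\log N}+\frac1N)\le N^\rho$. Summing over the variables gives the same ratio for the network. We have shown the following.

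**Theorem 1** *Branch-and-bound cut at depth $d$ has ratio $N^\rho$ for the parent problem and for the network problem with a given ordering. It runs in time $S(n,d)(nN)^{O(1)}$.*

## 5 Two Coding Tools

Fix $0<\delta\le1/10$. Both tools in this section adapt known constructions. We derive the precise properties that we need.

### Recovering erased positions

We first need a binary code of rate at least $1-\delta$ in which erased bits are sums of few surviving bits. We use an expander code with an affine geometry code at each vertex, as in [Hemenway et al., 2015]. The dimension count follows [Guo et al., 2013], and the analysis of the decoding rounds follows [Zémor, 2001].

Let $Q=8^j\ge64$. The *inner code* consists of the functions $\mathbb F_Q^5\to\mathbb F_2$ that sum to zero on every affine line. Its length is $\Delta=Q^5$. Its defining matrix has the same rank over $\mathbb F_2$ and $\mathbb F_Q$, so we may bound its dimension by counting monomials $z_1^{e_1}\cdots z_5^{e_5}$, with $0\le e_l<Q$, that sum to zero on every line.

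In characteristic 2, the restriction of such a monomial to a line with parameter $\tau$ is a combination of powers $\tau^e$ with $e=e'_1+\cdots+e'_5$, where the binary ones of $e'_l$ are among those of $e_l$. The sum of $\tau^e$ over $\mathbb F_Q$ is zero unless $e=\mu(Q-1)$ with $1\le\mu\le5$.

Suppose that for some $0\le i<j$ the octal digit of weight $8^i$ is zero in all five $e_l$. Then $e\bmod8^{i+1}\le5\cdot8^i-5$, whereas $\mu(Q-1)\bmod8^{i+1}\ge8^{i+1}-5$. So the monomial sums to zero on every line. The fraction of monomials with no such digit is $(1-8^{-5})^j$, and we choose $j$ to make it at most $\delta/2$.

For every multiple $k$ of $\Delta$ there is a $\Delta$-regular bipartite multigraph with $k$ edges whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$ [Marcus et al., 2015]. It can be constructed in polynomial time [Cohen, 2016]. By the expander mixing lemma, the number of edges between vertex sets $Z$ and $Z'$ on opposite sides is at most

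$$\frac{\Delta^2}{k}|Z||Z'|+2\sqrt{\Delta|Z||Z'|}. \tag{5}$$

Our code has one position for each edge and requires the bits at every vertex to form an inner codeword. Its dimension is at least $(1-\delta)k$.

Let $\eta=1/(2Q^2)$, and erase a set $E_0$ of at most $\eta k$ edges. More than $Q^4$ lines pass through each point of $\mathbb F_Q^5$. Hence, at a vertex with at most $Q^4$ erased edges, each erased bit is the sum of $Q-1$ known bits. We recover all such bits in rounds, using the two sides alternately.

Let $E_i$ be the set still erased after round $i$. Let $Z_i$ be the set of vertices, on the side used in round $i$, that meet more than $Q^4$ edges of $E_{i-1}$. Every edge of $E_i$ meets $Z_i$, so at least $Q^4|Z_{i+1}|$ edges join $Z_i$ to $Z_{i+1}$.

We have $|Z_1|\le k/(2Q^6)$. Whenever $|Z_i|\le k/(2Q^6)$, the first term of (5) for $Z_i$ and $Z_{i+1}$ is at most $Q^4|Z_{i+1}|/2$, and therefore

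$$|Z_{i+1}|\le16Q^{-3}|Z_i|. \tag{6}$$

By induction $|E_i|\le\Delta|Z_i|\le k(16Q^{-3})^{i-1}$ for $i\ge1$, so every bit is recovered.

A bit $u$ recovered in round $i$ is the sum of a set $R(u)$ of at most $Q^i$ bits outside $E_0$. For $u\notin E_0$ put $R(u)=\{u\}$. Then

$$\sum_u|R(u)|^2\le kQ^2+\sum_{i\ge1}k(16Q^{-3})^{i-1}Q^{2i+2}\le3Q^4k. \tag{7}$$

This proves the first tool.

**Lemma 1** *There are positive constants $\Delta,\eta,c_0$, depending only on $\delta$, such that for every multiple $k$ of $\Delta$ one can construct in polynomial time a binary linear code of length $k$ and dimension at least $(1-\delta)k$ with the following property. For every set $E$ of at most $\eta k$ positions there are sets $R(u)$, disjoint from $E$, such that $\sum_u|R(u)|^2\le c_0k$ and $x(u)=\sum_{u'\in R(u)}x(u')$ for every codeword $x$ and position $u$.*

### Checksums that shorten lists

Next we need a short checksum that leaves few choices for a word when each coordinate is restricted to a list. We combine the linear independence argument of [Zyablov and Pinsker, 1981] with the use of distance to shorten lists in [Kopparty et al., 2018].

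Fix an integer $\ell\ge1$ and put $r=\lceil(\ell+2)/\delta\rceil$. Let $F$ be a finite field with $|F|\ge(r+1)^{r+1}$, which implies $|F|^{\delta/2}\ge4$. Identify $F^s$ with the extension of $F$ of degree $s$, and choose $\mu_0,\ldots,\mu_{r-1}$ in it independently and uniformly. Let $h(y)$ be the first $\lceil\delta s\rceil$ coordinates of $\sum_i\mu_iy^{|F|^i}$.

The map $h$ is $F$-linear. Its values on any $r$ or fewer linearly independent words are independent and uniform, because their Moore matrix has full rank. We consider two bad events.

1. Some nonzero word with at most $\delta s/2$ nonzero coordinates has $h(y)=0$. This has probability at most $2^s|F|^{\delta s/2}|F|^{-\delta s}\le2^{-s}$.

2. The map $h$ is constant on some $r+1$ affinely independent words that together use at most $\ell s$ pairs (coordinate, value). Such a tuple is specified by its pattern of equalities in each coordinate and by at most $\ell s$ values. The probability is at most $(r+1)^{(r+1)s}|F|^{\ell s}|F|^{-\delta sr}\le|F|^{-s}$.

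Some $h$ avoids both events, and exhaustive search finds it in time $|F|^{O(rs)}$.

Now take lists $L_1,\ldots,L_s\subseteq F$ of total size at most $\ell s$, and consider the words of $L_1\times\cdots\times L_s$ with a given value of $h$. Since the second event fails, their differences span a subspace of $\ker h$ of dimension less than $r$. Fewer than $\delta s/2$ lists are longer than $2\ell/\delta$. Since the first event fails, restriction to the other coordinates is injective on this subspace. So is restriction to some set of at most $r$ of those coordinates. There are therefore at most $(2\ell/\delta)^r$ such words. We obtain the second tool.

**Lemma 2** *For every integer $\ell\ge1$ there is a constant $\Lambda(\ell)$, depending only on $\ell$ and $\delta$, with the following property. For every finite field $F$ with $|F|\ge\Lambda(\ell)$ and every $s\ge1$, one can find in time $O(|F|^{\Lambda(\ell)s})$ a linear checksum $h:F^s\to F^{\lceil\delta s\rceil}$ such that:*

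*(a) distinct words with the same checksum differ in more than $\delta s/2$ coordinates;*

*(b) a product of lists of total size at most $\ell s$ contains at most $\Lambda(\ell)$ words with any given checksum.*

## 6 The Reduction

We turn a formula into data sets in four steps.

1. We shorten the clauses.

2. We encode an assignment as a word of $k$ symbols on a grid, and try all values of its row and column checksums. There is one set for each choice of a position and a symbol.

3. We construct the elements to be covered. A family of $Ck$ sets offers a list of symbols at each position. The checksums leave only a constant number of ways to read an assignment from these lists. If the formula is unsatisfiable, each reading falsifies a clause, and a small part of the lists is enough to show it. A description of that part is an element that the family fails to cover.

4. We write each set system as binary data.

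### Shortening the clauses

We use the branching of [Schuler, 2005]. We may assume that no clause contains a variable twice. While some clause has more than $w$ literals, we either replace it by its first $w$ literals, or set those $w$ literals to false and simplify. The formula is satisfiable exactly when one of the two results is.

A path takes at most $m$ steps of the first kind and at most $j=\lfloor v/w\rfloor$ of the second. So there are at most $\binom{m+j}{j}\le(m+1)^j$ leaves.

**Lemma 3** *For every integer $w\ge1$, a CNF formula can be replaced by at most $(m+1)^{v/w}$ formulas of width at most $w$, in polynomial time per formula, so that it is satisfiable exactly when one of them is. Each has at most $v$ variables and $m$ clauses.*

### Words and checksums

Fix an integer $C\ge1$. Take $\Delta,\eta,c_0$ from Lemma 1, and put $\ell=\lceil2(C+1)/\eta\rceil$. Choose an integer $t\ge1$ with $\Lambda(\ell)^2(1-\delta/2)^t\le\eta/8$, and put

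$$\ell'=2t(C+1),\qquad J=\Lambda(\ell')^t,$$

$$c=\max\{1/\delta,\ (C+1)^2,\ \Lambda(\ell),\ \Lambda(\ell'),\ \ell',\ 2\ell J\sqrt{c_0}\}. \tag{8}$$

All of these constants depend only on $\delta$ and $C$.

Let $\Phi$ have at most $v$ variables, at most $m$ clauses and width at most $w$. The construction uses positive integers $p,q,f,B$, which are chosen in Section 7. Write

$$k=pq,\qquad b=fB,\qquad \zeta=c\left(\frac1q+q\sqrt{\frac{w\min(w,b)}{k}}\right). \tag{9}$$

We require

$$p,q,f\ge c,\qquad \Delta\mid q,\qquad v\le(1-\delta)kb,\qquad (B=1\ \text{ or }\ 2^f\ge ck^2B), \tag{10}$$

$$\zeta\le\delta,\qquad f+\zeta k\left(f+\log\frac{6b}{\zeta}\right)\le\delta k. \tag{11}$$

Pad an assignment $\alpha$ with zeros, cut it into $b$ pieces, and encode each piece by a systematic linear encoder for the code of Lemma 1. The result is a word $x_\alpha$ with a *symbol* $x_\alpha(u)\in\{0,1\}^b$ at each of $k$ positions. We write $a[i]$ for bit $i$ of a symbol $a$. Each variable of $\Phi$ is stored as one particular bit $x_\alpha(u)[i]$.

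Arrange the positions in $q$ rows of length $p$. Let $F$ be the field with $2^f$ elements, and identify symbols with vectors $(a_1,\ldots,a_B)\in F^B$. A word then consists of $B$ layers over $F$. In every layer we apply the checksum of Lemma 2 to each column, with parameter $\ell$, and to each row, with parameter $\ell'$.

This gives $q\lceil\delta p\rceil+p\lceil\delta q\rceil\le4\delta k$ field elements per layer. So the vector $\sigma$ of all checksums has at most $2^{4\delta kb}$ possible values. We build one set system for each value.

For $\xi\in F$, the *fingerprint* of a symbol is $\phi_\xi(a)=a_1+a_2\xi+\cdots+a_B\xi^{B-1}$. By linearity, if a row or column has the checksums given by $\sigma$, then the checksum of its fingerprints is determined by $\sigma$ and $\xi$. We call this the *prescribed* checksum.

### Tests

An *option* is a pair $(u,a)$ of a position and a symbol. A *test* consists of a value $\xi\in F$ and a set of at most $\zeta k$ *entries* $(u,i,\varphi,\beta)$, where $u$ is a position, $1\le i\le b$, $\varphi\in F$ and $\beta\in\{0,1\}$. The pairs $(u,i)$ that occur in entries are its *probes*, and the positions that occur form its *window*. There are $2kb2^f$ possible entries, so by (11) the number of tests is at most

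$$2^f\left(\frac{6b2^f}{\zeta}\right)^{\zeta k}\le2^{\delta k}. \tag{12}$$

An option $(u,a)$ *matches* a test if $(u,i,\phi_\xi(a),a[i])$ is an entry for every probe $(u,i)$ at position $u$. In particular, every option outside the window matches. A partial word $y$, defined on the window, matches the test if all its options $(u,y(u))$ do.

We say that $y$ is *refuted* if at least one of the following holds:

- some row or column contained in the window has a checksum that disagrees with $\sigma$;
- some clause of $\Phi$ is falsified by every assignment $\alpha$ for which $x_\alpha$ extends $y$.

A test is *valid* if every partial word on its window that matches it is refuted. The elements of the set system for $\sigma$ are the valid tests. There is one set for each option, consisting of the valid tests that the option does not match.

Since the encoding is linear, Gaussian elimination decides in polynomial time whether $y$ is refuted. For each $\sigma$ and each test we examine at most $2^{\zeta kb}$ partial words and $k2^b$ options. Finding the two checksum maps takes time $O(2^{cf\max(p,q)})$, and $cf\max(p,q)\le\zeta kf\le\delta k$. All the set systems are therefore built in time $2^{6\delta kb}(mkb)^{O(1)}$.

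*Suppose that $\alpha$ satisfies $\Phi$.* Let $\sigma$ be the checksums of $x_\alpha$. No restriction of $x_\alpha$ is refuted, so none matches a valid test. The $k$ options $(u,x_\alpha(u))$ thus give a cover.

*Suppose that $\Phi$ is unsatisfiable.* Take any $\sigma$ and any family of at most $Ck$ options. We construct a valid test that all of them match.

Let $L_u$ be the list of symbols that the family offers at $u$, with an arbitrary symbol added if this list is empty. The lists have total size at most $(C+1)k$. Two distinct symbols have the same fingerprint for at most $B-1$ values of $\xi$. By (10) we can fix $\xi$ so that $\phi_\xi$ is injective on every list.

Call a word over $F$ on a row or column *admissible* if it has the prescribed checksum and its value at each $u$ lies in $\phi_\xi(L_u)$. We use a few random rows to single out an admissible word in most columns, as in the decoding of product codes [Gopalan et al., 2011, Hemenway et al., 2017].

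Call a column *heavy* if its lists have total size more than $\ell q$. There are at most $\eta p/2$ heavy columns. Choose $t$ rows independently and uniformly, and let $A$ be the set of chosen rows. Call a column that is not heavy *ambiguous* if two distinct admissible words on it agree in all rows of $A$. By Lemma 2, each column is ambiguous with probability at most $\Lambda(\ell)^2(1-\delta/2)^t\le\eta/8$.

By Markov's inequality, more than $\eta p/2$ columns are ambiguous with probability at most $1/4$. Likewise, the lists on the rows of $A$ have total size more than $\ell'p$ with probability at most $1/2$. Fix $A$ so that neither happens. Call a column *good* if it is neither heavy nor ambiguous, and let $E$ be the set of positions outside the good columns. Then $|E|\le\eta k$, and Lemma 1 supplies sets $R(u)$ that lie within the good columns.

A *candidate* is a choice of one admissible word on each row of $A$. By Lemma 2(b) there are at most $J$ candidates. For each candidate $\kappa$ we define symbols $y_\kappa(u)\in L_u$ on the good columns. In a good column, at most one admissible word agrees with $\kappa$. If there is one, we take the unique symbols in the lists that have these fingerprints. Otherwise we take arbitrary symbols from the lists.

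Define an assignment $\alpha_\kappa$ by giving the variable stored at bit $i$ of position $u$ the value

$$\sum_{u'\in R(u)}y_\kappa(u')[i]\pmod 2. \tag{13}$$

Since $\Phi$ is unsatisfiable, $\alpha_\kappa$ falsifies some clause $\Phi_\kappa$. Let $\Pi$ be the set of all pairs $(u',i)$ read in (13) for the variables of these clauses, over all $\kappa$.

If a clause has $w_u$ variables stored at position $u$, then $\sum_uw_u^2\le w\min(w,b)$. Applying the Cauchy–Schwarz inequality to $\sum_uw_u|R(u)|$ for each candidate gives

$$|\Pi|\le J\sqrt{c_0\,k\,w\min(w,b)}. \tag{14}$$

Call a column *used* if it contains a position that occurs in $\Pi$. Used columns are good. The probes of our test are the pairs in $\Pi$, together with $(u,1)$ for every $u$ in a row of $A$ or in a used column. For each probe $(u,i)$ and each $a\in L_u$ we include the entry $(u,i,\phi_\xi(a),a[i])$. By (8), (9) and (14), the number of entries is at most

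$$\ell'p+2\ell q|\Pi|\le\zeta k. \tag{15}$$

So this is a test, and every option of the family matches it.

It remains to show that the test is valid. Let $y$ match it, and suppose that all rows and columns contained in the window have the checksums given by $\sigma$. The fingerprints of $y$ on the rows of $A$ then form a candidate $\kappa$. On each used column they form an admissible word that agrees with $\kappa$, so they equal the fingerprints of $y_\kappa$.

Now let $(u',i)\in\Pi$. Since $y$ matches, some $a\in L_{u'}$ has the same fingerprint and the same bit $i$ as $y(u')$. Injectivity gives $a=y_\kappa(u')$, and hence $y(u')[i]=y_\kappa(u')[i]$. By Lemma 1 and (13), every assignment whose encoding extends $y$ agrees with $\alpha_\kappa$ on the variables of $\Phi_\kappa$, and so falsifies that clause. Thus $y$ is refuted. We have proved the central lemma.

**Lemma 4** *Fix $\delta$ and $C$. Given a formula $\Phi$ of width at most $w$ and parameters satisfying (10) and (11), one can construct in time $2^{6\delta kb}(mkb)^{O(1)}$ at most $2^{4\delta kb}$ set systems, each with $k2^b$ sets and at most $2^{\delta k}$ elements. If $\Phi$ is satisfiable, one of them has a cover by $k$ sets. Otherwise none has a cover by $Ck$ or fewer sets.*

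### The data

We encode a set system as data with $M$ *target* variables, where $1\le M\le2^{k^2}$. One target suffices for the parent problem. For the network problem we need many, and they must be poor parents for one another. We arrange this with the superimposed code of [Kautz and Singleton, 1964].

Add elements that belong to every set until the universe $\Omega$ has size $2^{\lceil\delta k\rceil}$. Let $G$ be a field whose order is a power of two with $Ck^3<|G|\le2Ck^3$. Choose distinct polynomials $P_1,\ldots,P_M$ over $G$ of degree less than $k^2$. An *index* is a triple $(e,s_1,s_2)\in\Omega\times G^2$. It takes $g$ bits to write, where $g\le2\delta k$ for large $k$.

Let $N$ be a power of two with $g<\log N\le Ck$. For every index and every bit $z$ we create $N/2^{g+1}$ identical cases. The variables are binary, and in order they are:

- the $g$ bits of the index;
- for each set, a variable equal to $z$ if the set contains $e$, and to 0 otherwise;
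- for $j=1,\ldots,M$, a target $Y_j$ equal to $z$ if $P_j(s_1)=s_2$, and to 0 otherwise.

If $k$ sets cover $\Omega$, the maximum of their variables is $z$. Together with the index bits they determine every target. The entropy term is then zero, and the score is $2^{k+g-1}\log N$.

Suppose instead that no $Ck$ or fewer sets cover $\Omega$. Let $T$ be any set of variables other than $Y_j$. If $|T|>Ck$, the penalty term alone is at least $N$. Otherwise choose $e$ outside all the sets whose variables lie in $T$. Distinct polynomials agree at fewer than $k^2$ points, so we can choose $s_1$ with $P_j(s_1)\ne P_{j'}(s_1)$ for all $Y_{j'}\in T$. Put $s_2=P_j(s_1)$.

The cases with this index all agree on $T$, and they have $Y_j=z$. Hence one configuration of $T$ contains each value of $Y_j$ at least $N/2^{g+1}$ times. The binary entropy of a frequency $\pi$ is at least $2\min(\pi,1-\pi)$, so $H(Y_j|T)\ge N2^{-g}$. This gives the last step.

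**Lemma 5** *If the set system has a cover by $k$ sets, every target has a parent set of non-targets with score $2^{k+g-1}\log N$. If it has no cover by $Ck$ or fewer sets, every parent set of every target has score at least $N2^{-g}$.*

## 7 Complexity Analysis

In this section we use a learner of ratio $N^\rho$ to decide satisfiability, and we bound the time that this takes. We may assume that $v$ is large. In both choices of parameters below, $k$ grows with $v$. Put

$$C=\left\lceil\frac2{1-\rho}\right\rceil,\qquad \log N=\left\lceil\frac{(1+5\delta)k}{1-\rho}\right\rceil. \tag{16}$$

Then $g<\log N\le Ck$, and the depth (4) satisfies

$$k\le d\le(1+6\delta)k. \tag{17}$$

We take $M=1$ for the parent problem and $M=(g+k2^b)N$ for the network problem. The procedure is shown in Figure 1.

**Algorithm SAT_MDL**

**INPUT**: A CNF formula;
**OUTPUT**: Whether it is satisfiable.

```
FOR(each formula given by Lemma 3){
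    FOR(each set system given by Lemma 4){
        build the data of Lemma 5 with N cases and M targets;
        CALL the learner and compute the score of its answer;
        IF(score < (3/4) M N 2^(-g)) THEN RETURN satisfiable;
    }
}
RETURN unsatisfiable;
```

Figure 1: Deciding satisfiability with an approximate MDL learner.

If the formula is unsatisfiable, Lemma 5 shows that every answer has score at least $MN2^{-g}$, whether or not it respects the ordering.

If the formula is satisfiable, one of the set systems has a cover by $k$ sets. Its data have minimum score at most $M2^{k+g}\log N$. For the network problem, this follows by giving each non-target the empty parent set, at a cost of at most $2N$ each and $2M$ in total. The resulting network respects the ordering. By (16) and $g\le2\delta k$, the learner's answer has score at most

$$N^\rho M2^{k+g}\log N\le MN2^{-g}\cdot2^{-\delta k}Ck\le\tfrac12MN2^{-g}. \tag{18}$$

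So the procedure is correct, and it needs the score only to a fixed relative precision.

We now choose the parameters. Once $b$ and $q$ are given, we put $p=\lceil v/((1-\delta)bq)\rceil$. In both choices $bq=o(v)$, so

$$v\le(1-\delta)kb,\qquad kb\le(1+2\delta)v. \tag{19}$$

Below, $0\le\gamma<1$, and $O(\delta)$ hides only absolute constants.

First consider a learner for the parent problem with running time $S(n,d)^\gamma(nN)^{c_1}$. We take the constant $c_1$ large enough to include writing the data and scoring the answer. Let $B=1$, and let $f=b$ be a constant that is at least $c$, $3/\delta$ and $c_1(C+1)/\delta$. Let $w=\lceil\omega v\rceil$ for a constant $\omega>0$. For large $v$,

$$\zeta\le c\left(\frac1q+qb\sqrt{2\omega}\right).$$

We make this as small as we wish by choosing first a large constant multiple $q$ of $\Delta$ and then a small $\omega$. Conditions (10) and (11) then hold.

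The data have $n=g+k2^b+1\le k2^{b+1}$ variables. By (17),

$$S(n,d)\le(3n/d)^d\le2^{(b+3)d}\le2^{(1+\delta)(1+6\delta)kb}. \tag{20}$$

Also $(nN)^{c_1}\le2^{c_1(C+1)k}\le2^{\delta kb}$. Each call therefore takes time $2^{(\gamma+O(\delta))v}$. By Lemmas 3 and 4, the whole procedure takes time

$$(m+1)^{1/\omega+O(1)}\,2^{(\gamma+O(\delta))v}. \tag{21}$$

Since $\delta$ can be arbitrarily small, we reach our main result.

**Theorem 2** *Fix $0\le\rho<1$ and $0\le\gamma<1$, and let $d=\lfloor(1-\rho)\log N\rfloor$. Suppose that the parent problem on binary variables can be solved with ratio $N^\rho$ in time $S(n,d)^\gamma(nN)^{O(1)}$. Then for every $\varepsilon>0$, CNF satisfiability can be decided in time $O(2^{(\gamma+\varepsilon)v})m^{O(1)}$, where the exponent of $m$ may depend on $\varepsilon$. Under Hypothesis A no such learner exists.*

For $\rho=0$ we have $D\le d$. So under Hypothesis A, the number of states in Tian's time bound cannot be replaced by any fixed power of it less than one.

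Next consider a learner for the network problem with running time $n^{\gamma d}(nN)^{O(1)}$. The targets multiply the number of variables by about $N$, so we now need $2^b$ to be much larger than $N$. This is the case for which fingerprints were introduced. Assume $m\le2^{v^{1/5}}$, choose a constant $\lambda>0$ with $(1-\delta)\lambda^2>(C+1)/\delta$, and put

$$f=\lceil2\log v\rceil,\qquad B=\lceil\lambda\sqrt v/f\rceil,\qquad q=\Delta\lceil\log^2v\rceil,\qquad w=\lceil v^{2/9}\rceil. \tag{22}$$

Then $b$ and $k$ are both $\Theta(\sqrt v)$, and $b\ge(C+1)k/\delta$ for large $v$. Since $k^2B=O(v^{3/2})$ and $2^f\ge v^2$, condition (10) holds. Since $w/\sqrt k=O(v^{-1/36})$, we have $\zeta=\Theta(1/\log^2v)$, and (11) holds as well. Also $\log M=O(k)$, so $M\le2^{k^2}$.

The data have $n=(g+k2^b)(N+1)\ge N$ variables, and

$$\log n\le b+Ck+\log k+2\le(1+\delta)b. \tag{23}$$

By (17) and (19), each call takes time $2^{(\gamma+O(\delta))v}$. Lemma 3 produces $(m+1)^{v/w}=2^{o(v)}$ formulas, so by Lemma 4 the whole procedure has a bound of the same form.

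**Theorem 3** *Fix $0\le\rho<1$ and $0\le\gamma<1$, and let $d=\lfloor(1-\rho)\log N\rfloor$. Suppose that the network problem on binary variables, with or without a given ordering, can be solved with ratio $N^\rho$ in time $n^{\gamma d}(nN)^{O(1)}$ whenever $N\le n$. Then for every $\varepsilon>0$, satisfiability of CNF formulas with at most $2^{v^{1/5}}$ clauses can be decided in time $O(2^{(\gamma+\varepsilon)v})$. Under Hypothesis B no such learner exists.*

Both reductions are deterministic. A randomized learner that meets its ratio with probability at least $2/3$ gives a satisfiability algorithm with one-sided error and the same running time.

Finally we compare the upper and lower bounds. We have $S(n,d)\le(d+1)n^d$. If $0\le\theta<1-\rho$, then $n^{\theta\log N}\le n^{\gamma d+1}$ with $\gamma=\theta/(1-\rho)<1$. Moreover, a learner for the parent problem, applied to each variable in turn, solves the ordered network problem with the same ratio. Theorems 1 and 3 therefore determine the whole trade-off.

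**Corollary 1** *Assume Hypothesis B and fix $0\le\rho<1$. For the parent problem, and for the network problem with a given ordering, ratio $N^\rho$ is achievable in time $n^{\theta\log N}(nN)^{O(1)}$ if and only if $\theta\ge1-\rho$.*

## 8 Conclusion

We have shown that, under CNF-SETH, cutting Tian's search tree at a given depth attains the best worst-case exponent for the parent problem at every ratio $N^\rho$ with fixed $0\le\rho<1$. Under Hypothesis B the same is true for the score of an ordered network. In this worst-case sense, the results support the conjecture of [de Campos et al., 2018] that little more general pruning is to be had.

The results are conditional and asymptotic, and the constants in the reduction are very large. The hard data sets are specially constructed, so the good performance of pruning and greedy search on benchmark networks is not in question. Savings smaller than a fixed power of the number of states also remain possible.

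Three questions remain open. We do not know the trade-off at depths $o(\log N)$, where our gap $C$ would have to grow. We do not know whether Hypothesis A suffices for Theorem 3. Nor do we know whether a faster algorithm for CNF satisfiability would in turn give a faster MDL learner.
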